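# Elliptical Symmetry Characterizes the Bounded Perturbations for Which Norm-Limited SPSA Is Stable on Coercive Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines when a constant limit on the update vector stabilizes simultaneous perturbation stochastic approximation (SPSA) on convex objectives. We consider the random-directions form of the algorithm in dimension at least two, with power-law gains and with bounded, symmetric, nondegenerate i.i.d. perturbations. If the perturbation is elliptically symmetric, the iterates approach the set of minimizers almost surely for every coercive convex function, every limit and every initial point. No smoothness or upper growth condition is needed, and boundedness of the iterates is not assumed. For every other distribution, including the Bernoulli distribution, the limit can create instability. We construct a smooth strictly convex function on which, with exact measurements, the unlimited algorithm converges almost surely, while the limited one diverges from suitable initial points with probability arbitrarily close to one. Finally, for spherical perturbations, we derive a finite-time bound that depends on the growth of the objective only near its minimizers.

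**Keywords:** simultaneous perturbation stochastic approximation, saturation, stability, elliptical distribution

## 1 Introduction

Simultaneous perturbation stochastic approximation (SPSA) [1] minimizes an unknown function from two measurements per iteration. On a steep objective its updates can overshoot and grow without bound. Baba, Azuma and Sugie [2] therefore passed the update through a saturation, and Tanaka, Azuma and Sugie [3] gave an almost-sure convergence theorem for the resulting norm-limited algorithm.

That theorem makes assumptions on the trajectory itself. The iterates must return infinitely often to a compact subset of a domain of attraction, and the measured values must have bounded second moments. It therefore leaves open the question behind the modification: does the limit prevent divergence? Since the objective is unknown, a useful answer should not require the limit to be tuned to its growth or smoothness.

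Existing stability results restrict the objective or use a different algorithm. Boundedness is understood for globally Lipschitz, coercive gradients, a setting in which Lauand and Meyn [4] recently stabilized the one-measurement version as well. Faster growth can be handled by expanding truncations [5] or by scaling with a second, independent gradient estimate [6]. Normalized exact subgradients work under arbitrary convex growth [7]. The corresponding theorem for clipped stochastic subgradients [8] assumes bounded variance, quadratic lower growth and growing batches. For two-point estimates, clipping has been analyzed under $(L_0,L_1)$-smoothness [9], and the nonsmooth rate of Shamir [10] assumes a Lipschitz objective.

On the negative side, sign-type subgradient methods can fail on nonsmooth convex functions [11,12]. It is also known that clipping a Gaussian directional derivative preserves the mean direction [13], and that closely related properties characterize spherical distributions [14]. These facts do not decide the present question. Near any fixed point the saturation eventually switches off, while far away the steps need not be small compared with the features of the objective.

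In this paper, we answer the question for coercive convex objectives and bounded symmetric perturbations with nonsingular covariance, in every dimension $n\ge2$. With an elliptically symmetric perturbation, every limit works for every such objective. With any other perturbation, there is a single smooth convex objective on which the unlimited algorithm converges and every limit causes divergence from suitable initial points. This holds with exact measurements for all power-law gains with step exponent in $(1/2,1)$. It applies in particular to the algorithm of [2,3], although its Bernoulli perturbation is the asymptotically optimal choice for standard SPSA [15].

There are two main ideas. (a) For spherical perturbations, a trace inequality for odd functions bounds the second moment of the saturated step by its own inward drift. (b) For nonelliptical perturbations, a valley with one steep side and one gentle side acts as a ratchet that carries the iterate uphill.

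**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\tau_+:=\max\{\tau,0\}$, $\mathrm{sat}_d(\tau):=\max\{-d,\min\{\tau,d\}\}$ and $\mathrm{sat}:=\mathrm{sat}_1$. The symbols $\mathbb E_{\mathbf S}$ and $\mathbb E_{\mathbf B}$ denote uniform averages over the unit sphere and the unit ball of $\mathbf R^n$. Conditional expectation given $\mathcal F_k$ is denoted by $\mathbb E_k$. The letter $C$ stands for finite constants that may change from line to line. A convex function on $\mathbf R^n$ is coercive exactly when its set of minimizers $\mathbf X^*$ is nonempty and bounded. Its minimum value is denoted by $J^*$.

## 2 SPSA with and without a Norm Limit

### 2.1 Algorithms

Let $n\ge2$ and $J:\mathbf R^n\to\mathbf R$. For a random vector $r_k$ and a measurement error $e_k$, put

$$g_k:=\frac{J(x_k+c_kr_k)-J(x_k-c_kr_k)+e_k}{2c_k}.$$

The *standard algorithm* and the *norm-limited algorithm* with limit $d>0$ are

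$$x_{k+1}=x_k-a_kg_kr_k, \tag{1}$$

$$x_{k+1}=x_k-\mathrm{sat}_d(a_kg_k)\,r_k. \tag{2}$$

For Bernoulli perturbations $r_k\in\{-1,1\}^n$, these are exactly the algorithms of [1] and [2,3]. For other distributions they are the random-directions forms [16]. We use the following conditions.

**(C1)** The $r_k$ are i.i.d. copies of a bounded random vector $r$. The law of $r$ equals that of $-r$, and $\Sigma:=\mathbb E(rr^\top)$ is nonsingular.

**(C2)** The gains are deterministic and positive, with $\sum a_k=\infty$, $\sum a_k^2<\infty$ and $c_k\to0$.

**(C2')** $a_k=a/(k+A)^\alpha$ and $c_k=c/(k+1)^\gamma$, where $a,A,c,\gamma>0$ and $1/2<\alpha\le1$.

**(C3)** For a filtration $(\mathcal F_k)$, the variables $x_k,e_k,r_0,\dots,r_{k-1}$ are $\mathcal F_k$-measurable and $r_k$ is independent of $\mathcal F_k$. Moreover, $\sum\xi_k^2<\infty$ w.p.1, where $\xi_k:=\min\{a_k|e_k|/(2c_k),d\}$.

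Condition (C2') implies (C2). Condition (C3) holds for exact measurements. It also holds if the errors are independent of the perturbations, $\sup_k\mathbb Ee_k^2<\infty$ and $\sum a_k^2/c_k^2<\infty$.

We call $r$ *elliptical* if the law of $\Sigma^{-1/2}r$ is invariant under all orthogonal transformations. The uniform distributions on a sphere and on a ball are elliptical, and the Bernoulli distribution is not.

Both algorithms keep their form when the same linear change of variables is applied to $x_k$ and $r_k$. From now on we therefore normalize $\Sigma=I$, and we fix $M\ge1$ such that $\|r\|\le M$.

### 2.2 Effect of the Saturation on the Mean Update

The following examples use exact measurements and an objective that is affine near $x_k$.

**Example 1** Let $r$ be elliptical. The mean update $-\mathbb E[\mathrm{sat}_d(a_k\nabla J^\top r)\,r]$ is invariant under orthogonal maps that fix $\nabla J$. Hence it is parallel to $\nabla J$. □

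**Example 2** Let $r$ be Bernoulli, $n=2$ and $d=1$. Put $p:=[\sqrt3/2\ \ 1/2]^\top$ and $v:=[-1/2\ \ \sqrt3/2]^\top$. Consider a valley along $v$, with $a_k\nabla J=-p/2$ on one side and $a_k\nabla J=3p$ on the other.

On the first side no saturation occurs, and the mean update $p/2$ is orthogonal to $v$. On the second side, $\mathrm{sat}(3p^\top r)$ equals the first entry of $r$. The mean update is then $[-1\ \ 0]^\top$, whose component along $v$ is $1/2$. □

Example 2 suggests that repeated crossings transport the iterate along the valley, even if the floor rises slightly. The next section proves that this occurs for every nonelliptical distribution, and that it can persist although $a_k\to0$.

## 3 Stability of the Norm-Limited Algorithm and Its Characterization

### 3.1 Main Results

**Theorem 1** *Assume (C1), (C2') and $e_k=0$, and let $d>0$. The following statements are equivalent.*

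*(a) The perturbation is elliptical.*

*(b) For every coercive convex $J$ and every $x_0$, algorithm (2) satisfies $\mathrm{dist}(x_k,\mathbf X^*)\to0$ w.p.1.*

*(c) Whenever $J$ is $C^\infty$, coercive and strictly convex, and (1) converges w.p.1 to its minimizer from every $x_0$, the iterates of (2) are bounded w.p.1 from every $x_0$.*

The two directions follow from more precise results.

**Theorem 2** *Assume (C1)–(C3), and let $r$ be elliptical. For every $d>0$ and every $x_0$, algorithm (2) has the following properties.*

*(i) If $J$ is convex and coercive, then $V_k:=\mathrm{dist}(x_k,\mathbf X^*)^2\to0$ w.p.1. Moreover, let $G$ satisfy*

$$J(x)-J^*\le G\,\mathrm{dist}(x,\mathbf X^*)\quad\text{whenever }\ \mathrm{dist}(x,\mathbf X^*)\le M\big(\sup_kc_k+9\sqrt n\,d\big). \tag{3}$$

*Then, for every $k$,*

$$\mathbb E_kV_{k+1}\le V_k-\min\Big\{a_k(J(x_k)-J^*),\frac{nd^2}{16}\Big\}+2MGa_kc_k+27M^2G^2a_k^2+2n\xi_k^2. \tag{4}$$

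*(ii) Let $J$ be locally Lipschitz and possibly nonconvex. Suppose that $x^\top\nabla J(x)\ge\rho_0\|\nabla J(x)\|$ for almost every $x$ outside a ball, where $\rho_0>\frac32\sqrt nMd$. Then $\sup_k\|x_k\|<\infty$ w.p.1.*

*In both cases, the saturation is active only finitely often w.p.1.*

A finite $G$ in (3) always exists, because a convex function is Lipschitz on bounded sets.

**Theorem 3** *Assume (C1) and $e_k=0$, and let $r$ be nonelliptical. There exist orthonormal vectors $p,v$ and a coercive $C^\infty$ function $J$, depending only on the law of $r$, such that $\nabla^2J$ is everywhere positive definite and $\|\nabla J(x)\|\le C(1+\|x\|)$. If $n=2$, then $J$ is strongly convex. For all gains in (C2') with $\alpha<1$, or with $\alpha=1$ and $a\ge1$, the following hold.*

*(i) Algorithm (1) converges w.p.1 to the minimizer from every $x_0$.*

*(ii) For every $d>0$, algorithm (2) satisfies*

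$$\mathbb P\Big(\liminf_{k\to\infty}k^{-\alpha}\|x_k\|>0\Big)\to1\quad\text{as}\quad v^\top x_0-4M^2|p^\top x_0|\to\infty .$$

**Proof of Theorem 1:** Theorem 2 shows that (a) implies (b), and (b) clearly implies (c). If (a) fails, Theorem 3 contradicts (c). In the remaining case $\alpha=1$ and $a<1$, use the objective $J/a$, since both algorithms depend on $a_k$ and $J$ only through their product. □

### 3.2 Convergence for Elliptical Perturbations

The first lemma is a form of the classical Poincaré and trace inequalities (see [18]). We include a proof to obtain an explicit constant.

**Lemma 4** *If $f:\mathbf R^n\to\mathbf R$ is odd and locally Lipschitz, then both $\mathbb E_{\mathbf B}|f|$ and $\mathbb E_{\mathbf S}|f|$ are at most $\Gamma\,\mathbb E_{\mathbf B}\|\nabla f\|$, where $\Gamma:=3/\sqrt n$.*

**Proof:** By mollification, assume that $f$ is smooth. Let $(u,u')$ be a uniformly random orthonormal pair, and let $0<\varrho\le1$. Integrate the derivative of $f$ along the half circle $\varrho(u\cos\phi+u'\sin\phi)$, $0\le\phi\le\pi$. Oddness and rotation invariance give

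$$2\,\mathbb E|f(\varrho u)|\le\pi\,\mathbb E|\nabla f(\varrho u)^\top u'|\le\frac{\pi}{\sqrt{n-1}}\,\mathbb E\|\nabla f(\varrho u)\|.$$

Integration over $\varrho$ bounds $\mathbb E_{\mathbf B}|f|$. The divergence theorem for the field $|f(w)|w$ gives $\mathbb E_{\mathbf S}|f|\le\mathbb E_{\mathbf B}|f|+n^{-1}\mathbb E_{\mathbf B}\|\nabla f\|$. Finally, $\pi/(2\sqrt{n-1})+1/n\le3/\sqrt n$ for $n\ge2$. □

We next analyze one step in a direction $u$ that is uniform on the unit sphere. For $x\in\mathbf R^n$, arbitrary $a,c,d>0$ and $\xi\in\mathbf R$, put

$$D(w):=\frac a{2c}\big(J(x+cw)-J(x-cw)\big),\qquad x^+:=x-\mathrm{sat}_d(D(u)+\xi)\,u,$$

and $\bar\xi:=\min\{|\xi|,d\}$.

**Lemma 5** *(i) Let $J$ be convex with $\min J=J(0)=0$, and suppose that $J(x')\le G\|x'\|$ for $\|x'\|\le c+9\sqrt n\,d$. Then*

$$\mathbb E\|x^+\|^2\le\|x\|^2-\min\Big\{\frac{aJ(x)}n,\frac{d^2}{16}\Big\}+\frac{2acG+27a^2G^2}{n}+2\bar\xi^2.$$

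*(ii) Let $J$ be locally Lipschitz, with $x'^\top\nabla J(x')\ge(c+\frac32\sqrt n\,d)\|\nabla J(x')\|$ for almost every $x'$ within distance $c$ of $x$. Then $\mathbb E\|x^+\|^2\le\|x\|^2+\bar\xi^2$.*

**Proof:** Put $\psi(\tau):=\frac12(\mathrm{sat}_d(\tau+\xi)+\mathrm{sat}_d(\tau-\xi))$ and $F:=\psi\circ D$. Then $F$ is the odd part of $\mathrm{sat}_d(D(\cdot)+\xi)$, and $|F|\le d$. The even part is bounded by $\bar\xi$.

As in [17], the divergence theorem gives $\mathbb E_{\mathbf S}(F(u)u)=n^{-1}\mathbb E_{\mathbf B}\nabla F$. Hence

$$\mathbb E\|x^+\|^2\le\|x\|^2-\frac2n\mathbb E_{\mathbf B}(x^\top\nabla F)+\mathbb E_{\mathbf S}F^2+\bar\xi^2. \tag{5}$$

Almost everywhere,

$$\nabla F=\tfrac a2\,\psi'(D)\,(g^++g^-),\qquad g^\pm:=\nabla J(x\pm cw),\qquad0\le\psi'\le1. \tag{6}$$

At the finitely many corners of $\psi$ we set $\psi'=0$. This is legitimate because $\nabla D$ and $\nabla F$ vanish almost everywhere on each level set of $D$.

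(i) Let $\rho:=9\sqrt n\,d$. In the spirit of the analysis of normalized subgradient methods [7], apply the subgradient inequality at $x\pm cw$ to the point $\pm cw+\rho'g^\pm/\|g^\pm\|$, where $\rho'\in\{0,\rho\}$. (If $g^\pm=0$, use only $\rho'=0$.) The better of the two choices gives

$$x^\top g^\pm\ge J(x\pm cw)-cG+\rho\,(\|g^\pm\|-G)_+ .$$

Put $L:=aG$ and $Q:=\mathbb E_{\mathbf B}(\|\nabla F\|-L)_+$. Averaging over the two signs and using convexity and (6), we obtain

$$\mathbb E_{\mathbf B}(x^\top\nabla F)\ge aJ(x)\,\mathbb E_{\mathbf B}\psi'(D)-acG+\rho Q. \tag{7}$$

Let $m:=\mathbb E_{\mathbf B}|F|\le d$. Lemma 4 gives $m\le\Gamma(L+Q)$. Thus $m^2\le\Gamma Lm+\Gamma dQ$, which implies $m^2\le\Gamma^2L^2+2\Gamma dQ$. Applying Lemma 4 to the odd function $F|F|$ gives

$$\mathbb E_{\mathbf S}F^2\le2\Gamma(Lm+dQ)\le\Gamma^2L^2+m^2+2\Gamma dQ.$$

Consequently,

$$\mathbb E_{\mathbf S}F^2+m^2\le3\Gamma^2L^2+6\Gamma dQ=\frac{27L^2}n+\frac{2\rho Q}n. \tag{8}$$

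The terms containing $Q$ cancel when (7) and (8) are substituted into (5). This leaves

$$\mathbb E\|x^+\|^2\le\|x\|^2-\frac{2aJ(x)}n\mathbb E_{\mathbf B}\psi'(D)-m^2+\frac{2acG+27L^2}n+\bar\xi^2.$$

If $|\xi|>d/2$, the claim follows from $\bar\xi^2\ge d^2/16$. Otherwise $\psi(\tau)=\tau$ for $|\tau|\le d/2$. If $|D|<d/2$ on at least half of the ball, then $\mathbb E_{\mathbf B}\psi'(D)\ge1/2$. If not, then $m\ge d/4$. The claim follows in either case.

(ii) The hypothesis gives $x^\top g^\pm\ge\frac32\sqrt n\,d\|g^\pm\|$. By (6), $\frac2nx^\top\nabla F\ge\Gamma d\|\nabla F\|$. Lemma 4 gives $\mathbb E_{\mathbf S}F^2\le\Gamma d\,\mathbb E_{\mathbf B}\|\nabla F\|$, and (5) completes the proof. □

**Proof of Theorem 2:** Write $r_k=\varrho u$, where $u$ is uniform on the unit sphere and independent of $\varrho=\|r_k\|$. Given $\mathcal F_k$ and $\varrho>0$, the step (2) is the step of Lemma 5 with

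$$(a,c,d,\xi)\quad\text{replaced by}\quad\big(a_k\varrho^2,\ c_k\varrho,\ d\varrho,\ \varrho a_ke_k/(2c_k)\big).$$

(i) Place the origin at the projection of $x_k$ onto $\mathbf X^*$, and subtract $J^*$ from $J$. Averaging Lemma 5(i) over $\varrho$, with $\mathbb E\varrho^2=n$ and $\varrho\le M$, proves (4).

The sum $\sum a_kc_k$ may diverge, so we localize. Fix $\theta>0$, and define $f$ by $f(0)=0$ and $f'(V)=\min\{1,(V-\theta)_+\}$. The first-order Taylor remainder of $f$ between $V_k$ and $V_{k+1}$ is at most $\frac12(V_{k+1}-V_k)^2$. It vanishes when $x_k$ lies outside a fixed compact set, because the steps are bounded and $f$ is eventually affine. Inside that set, local Lipschitz continuity gives $|V_{k+1}-V_k|\le C(a_k+\xi_k)$. Therefore

$$\mathbb E_kf(V_{k+1})\le f(V_k)+f'(V_k)(\mathbb E_kV_{k+1}-V_k)+C(a_k^2+\xi_k^2). \tag{9}$$

There is $\kappa>0$ such that $V_k\ge\theta$ implies $J(x_k)-J^*\ge\kappa$. Since $a_k,c_k\to0$, inequalities (4) and (9) yield, for large $k$,

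$$\mathbb E_kf(V_{k+1})\le f(V_k)-\tfrac12\kappa a_kf'(V_k)+C(a_k^2+\xi_k^2).$$

By the Robbins–Siegmund theorem (Appendix A), $f(V_k)$ converges and $\sum a_kf'(V_k)<\infty$ w.p.1. Since $\sum a_k=\infty$, the limit is zero. Letting $\theta\downarrow0$ along a sequence gives $V_k\to0$.

(ii) Take $V_k:=\|x_k\|^2$ and a sufficiently large $\theta$. For large $k$, Lemma 5(ii) gives $\mathbb E_kV_{k+1}\le V_k+n\xi_k^2$ whenever $V_k\ge\theta$. Inequality (9) remains valid, so $f(V_k)$ has a finite limit w.p.1.

In both cases, boundedness of $x_k$ and $\xi_k\to0$ imply $a_kg_k\to0$. This proves the last assertion. □

### 3.3 Divergence for Nonelliptical Perturbations

Throughout this subsection, $r$ is nonelliptical. The proof of Theorem 3 has three parts: finding directions as in Example 2, showing that they produce an uphill drift, and building an objective that sustains the drift. The first part is a variant of Eaton's characterization [14].

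**Lemma 6** *There exist orthonormal vectors $p,v$ and $s>1/M$ such that*

$$Y:=p^\top r,\qquad Z:=v^\top r,\qquad\beta(\sigma):=-\mathbb E(\mathrm{sat}(\sigma Y)Z)$$

*have the following properties.*

*(i) $\beta(s)>0$, and $\beta(\sigma)=0$ for $|\sigma|\le1/M$.*

*(ii) The support of $(Y,Z)$ contains two linearly independent points whose values of $Y^2$ are nonzero and have an irrational ratio.*

**Proof:** The $C^1$ function $H(g):=\frac12\|g\|^2-\frac12\mathbb E(|g^\top r|-1)_+^2$ has gradient $\mathbb E(\mathrm{sat}(g^\top r)r)$. Suppose that this gradient is parallel to $g$ for every $g\ne0$. Then $H$ is constant on spheres, so for each $b>0$ the number $\mathbb E(|p^\top r|-b)_+^2$ is the same for all unit vectors $p$. Its second derivative in $b$ equals $2\mathbb P(|p^\top r|>b)$ almost everywhere. By symmetry, all the variables $p^\top r$ have the same law. The characteristic function of $r$ is then radial, a contradiction.

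Hence $v^\top\nabla H(sp)<0$ for some $s>0$ and some orthonormal $p,v$. This inequality says that $\beta(s)>0$, and it survives small changes of $(p,v)$. For $|\sigma|\le1/M$ we have $\beta(\sigma)=-\sigma\mathbb E(YZ)=0$, so $s>1/M$.

Fix linearly independent points $r',r''$ in the support of $r$. After a small change of $(p,v)$, the numbers $(p^\top r')^2$ and $(p^\top r'')^2$ are nonzero and have an irrational ratio. The vector $(p^\top r')r''-(p^\top r'')r'$ is nonzero and orthogonal to $p$. Its inner product with $v$ is nonzero if $n=2$, and can be made nonzero by a small change of $v$ if $n\ge3$. This gives (ii). □

Fix these $p,v,s$, and define

$$W(y,z):=z-4M^2|y|.$$

We first show that $W$ increases in the mean away from the valley floor $y=0$.

**Lemma 7** *Let $0<8M^2\eta\le t\le1/M$, $\lambda\ge1/2$ and $|y|\ge M$. Put $\sigma=s$ if $y>0$ and $\sigma=-t$ if $y<0$. For a random variable $\zeta$ with $|\zeta|\le2M\eta$, let*

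$$F:=\mathrm{sat}(\lambda(\sigma Y+\zeta)),\qquad(y^+,z^+):=(y,z)-F\cdot(Y,Z).$$

*Then $\mathbb E|y^+|\le|y|-t/(8M^2)$ and $\mathbb EW(y^+,z^+)\ge W(y,z)+t/4$.*

**Proof:** Put $Y':=Y+\zeta/\sigma$. Then $|Y'-Y|\le1/(4M)$. Since $\mathbb E|Y|\ge\mathbb EY^2/M=1/M$, we have $\mathbb E|Y'|\ge3/(4M)$.

The variable $|F|$ is a nondecreasing function of $|Y'|$, so $\mathbb E(|F||Y'|)\ge\mathbb E|F|\,\mathbb E|Y'|$. The step cannot cross $y=0$, and therefore

$$|y|-\mathbb E|y^+|=\mathrm{sgn}(\sigma)\,\mathbb E(FY)\ge\mathbb E\Big(|F|\Big(|Y'|-\frac1{4M}\Big)\Big)\ge\frac{\mathbb E|F|}{2M}.$$

Also $\mathbb Ez^+\ge z-M\mathbb E|F|$, so the mean increase of $W$ is at least $M\mathbb E|F|$. Finally, $|F|\ge t|Y'|/2$, which gives $\mathbb E|F|\ge t/(4M)$. □

Near the floor, a smooth objective takes all slopes between $-t$ and $s$, and $\beta$ may be negative at some of them. To allow for this, call an adapted process a *valley walk* with parameters $(t,\eta,\epsilon)$ if

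$$(y_{j+1},z_{j+1})=(y_j,z_j)-\mathrm{sat}(\sigma_jY_j+\zeta_j)\,(Y_j,Z_j),\qquad|\zeta_j-\eta Z_j|\le\epsilon. \tag{10}$$

Here $(Y_j,Z_j)$ is an $\mathcal F_{j+1}$-measurable copy of $(Y,Z)$ independent of $\mathcal F_j$. The slope $\sigma_j\in[-t,s]$ is $\mathcal F_j$-measurable, equals $s$ if $y_j\ge\epsilon$, and equals $-t$ if $y_j\le-\epsilon$.

**Lemma 8** *There exist $t,\eta,\epsilon>0$ with $\epsilon\le\eta$ and $8M^2\eta\le t\le1/M$, and an integer $T\ge4/t$, such that every valley walk, from every initial point, satisfies*

$$\mathbb EW(y_T,z_T)\ge W(y_0,z_0)+1.$$

The proof is given in Appendix B.

**Proof of Theorem 3:** Take the constants of Lemma 8, and put $K:=\max\{2T/\eta,\ 4M/(\eta\epsilon)\}$.

*Construction.* Let $\omega:\mathbf R\to(0,\infty)$ be smooth, convex and decreasing, with bounded first and second derivatives, and equal to $1/\log\log z$ for large $z$. Such a function is obtained by smoothly cutting off the second derivative of $1/\log\log z$ and integrating twice from $+\infty$. Let $q$ be smooth, convex and nondecreasing, with $q'(h)=0$ for $h\le-1$ and $q'(h)=h$ for $h\ge1$. Define

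$$h(y,z):=\eta z+\frac{s-t}2\,y+\frac{s+t}2\sqrt{y^2+\omega(z)^2},$$

$$J_0(y,z):=Kq(h(y,z))+\tfrac12(y^2+z^2),\qquad J(x):=J_0(p^\top x,v^\top x)+\sqrt{1+\|w\|^2},$$

where $w$ is the component of $x$ orthogonal to $p$ and $v$.

The function $h$ is smooth and globally Lipschitz. It is convex because $\sqrt{y^2+\omega^2}$ is jointly convex and increasing in $\omega>0$. Moreover,

$$h\ge\eta z,\qquad-t<\partial_yh<s,\qquad\|\nabla^2h\|\le C\Big(1+\frac1{\omega(z)}\Big)\le C\log\log(16+|z|). \tag{11}$$

As $z\to\infty$, we have $\partial_zh\to\eta$ uniformly in $y$. For each $y_*>0$, we also have $\partial_yh\to s$ uniformly on $y\ge y_*$, and $\partial_yh\to-t$ uniformly on $y\le-y_*$. The function $J_0$ is 1-strongly convex and its gradient grows at most linearly, so $J$ has the stated properties.

*Proof of (i).* Let $u_k$ be $(p^\top x_k,v^\top x_k)$ minus the minimizer of $J_0$, and let $w_k$ be the remaining component of $x_k$. Since $|g_k|\le C(1+\|u_k\|)$, we have the deterministic bound $1+\|u_k\|\le C^k(1+\|u_0\|)$. By (11),

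$$|g_k-\nabla J(x_k)^\top r_k|\le\delta_k(1+\|u_k\|),\qquad\delta_k:=Cc_k\log(k+2)\to0.$$

Hence $\mathbb E_k(g_kr_k)$ differs from $\nabla J(x_k)$ by at most $M\delta_k(1+\|u_k\|)$.

For $\theta>0$, the function $\phi(u):=(\|u\|-\theta)_+^2$ has a 2-Lipschitz gradient. If $k$ is large and $\|u_k\|\ge\theta$, the above bias is at most $\|u_k\|/2$. Strong convexity of $J_0$ then gives, for all large $k$,

$$\mathbb E_k\phi(u_{k+1})\le\phi(u_k)-a_k\phi(u_k)+Ca_k^2(1+\phi(u_k)).$$

The Robbins–Siegmund theorem yields $\phi(u_k)\to0$. Since $\theta$ is arbitrary, $u_k\to0$ w.p.1.

The radial derivative of $\sqrt{1+\|w\|^2}$ is at least $\kappa:=\theta/\sqrt{1+\theta^2}$ on $\|w\|\ge\theta$. Whenever $k$ is large and $\|u_k\|\le1$, the same calculation gives

$$\mathbb E_k\phi(w_{k+1})\le\phi(w_k)-\kappa a_k\sqrt{\phi(w_k)}+Ca_k^2.$$

There are only finitely many other indices w.p.1, and their excess can be included in the summable term. Thus $w_k\to0$ w.p.1.

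*Proof of (ii).* Fix $d$ and the gains. For algorithm (2), put

$$(y_k,z_k):=\frac1d(p^\top x_k,v^\top x_k),\qquad W_k:=W(y_k,z_k),\qquad b_k:=\frac1{K\eta a_k}.$$

The increments of $W_k$ are bounded. We claim that, for all $k$ beyond a threshold independent of $x_0$,

$$0\le W_k-b_k\le\sqrt k\quad\Longrightarrow\quad\mathbb E_kW_{k+T}\ge W_k+1. \tag{12}$$

Assume the left side, and let $k\le j<k+T$. Below, $o(1)$ refers to $k\to\infty$ and is uniform over all such paths. Since $\alpha>1/2$, we have $W_j=b_j(1+o(1))$. In particular, $z_j\ge W_j\to\infty$ and $|y_j|\le z_j$. Put

$$\lambda_j:=Ka_jh(dy_j,dz_j)/d\ \ge\ z_j/b_j\ \ge\ 1/2 .$$

The number $g_j$ is the average of $\nabla J^\top r_j$ over the segment joining $x_j\pm c_jr_j$. Let $\bar\sigma_j$ be the average of $\partial_yh$ over that segment, and put $(Y_j,Z_j):=(p^\top r_j,v^\top r_j)$. Then

$$a_jg_j/d=\lambda_j(\bar\sigma_jY_j+\eta Z_j+\zeta_j'),\qquad|\zeta_j'|\le\frac{2M}{K\eta}+o(1)\le\frac\epsilon2+o(1). \tag{13}$$

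Here $2M/(K\eta)$ bounds the contribution of the quadratic term in $J_0$. If $y_j\ge\epsilon$, then $\bar\sigma_j=s+o(1)$. If $y_j\le-\epsilon$, then $\bar\sigma_j=-t+o(1)$. There are two cases.

- Suppose that $|y_k|\ge M(T+1)$. Then $|y_j|\ge M$ during all $T$ steps, and Lemma 7 gives a mean increase of at least $Tt/4\ge1$.
- Otherwise, $|y_j|\le M(2T+1)$. Then $z_j=b_j(1+o(1))=O(k)$ and $\lambda_j=1+o(1)$. By (11), $\bar\sigma_j$ differs from the $\mathcal F_j$-measurable number $\partial_yh(dy_j,dz_j)$ by $O(c_k\log\log k)=o(1)$. Use this number as $\sigma_j$ when $|y_j|<\epsilon$. By (13), the $T$ steps have the form (10), and Lemma 8 applies.

This proves (12).

Now put $X_m:=W_{mT}-b_{mT}$. Its increments are bounded by a constant $C_0\ge1$. The conditions on the gains give $b_{k+T}-b_k\le T/(K\eta)\le1/2$ for large $k$. Thus, for large $m$, the conditional mean increment of $X_m$ is at least $1/2$ whenever $0\le X_m\le\sqrt m$.

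Let $X_0$ be large, and suppose that $X_m$ first becomes negative at $m=N$. Then $N>X_0/C_0$. Put $l:=\lfloor\sqrt N/(2C_0)\rfloor$. For $N-l\le m<N$ we have $0\le X_m\le C_0l\le\sqrt m$. These $l$ increments have a negative sum, while their conditional means add up to at least $l/2$. By Azuma's inequality, this event has probability at most $\exp(-l/(32C_0^2))$.

The sum of these bounds over $N>X_0/C_0$ tends to zero as $X_0\to\infty$. If $X_m$ is never negative, then $\|x_k\|\ge dW_k\ge d(b_k-C)$ for all $k$. Since $b_k$ is a positive multiple of $(k+A)^\alpha$, this proves (ii). □

**Example 3** The function $J(x)=\|x-\mathbf 1\|^6$, where $\mathbf 1$ is the vector of ones, is used in [3] to illustrate the instability of (1). With an elliptical perturbation, Theorem 2(i) gives convergence of (2) for every $d$ and every $x_0$. The same is true of nonsmooth functions such as $\exp(\exp(\max_i|x_i|))$.

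Theorem 2(ii) applies, for every $d$, to any nonconstant polynomial with positive definite leading form, convex or not. Indeed, $x^\top\nabla J(x)/\|\nabla J(x)\|\to\infty$ as $\|x\|\to\infty$ for such a polynomial. □

Theorem 3 does not contradict the convergence theorem of [3]. It shows that the recurrence assumed there can fail because of the saturation itself.

## 4 Application to Convex Minimization with a Fixed Number of Measurements

Inequality (4) also gives a finite-time guarantee. Let $J$ be convex and coercive, let the measurements be exact, and let $r$ be uniform on the sphere of radius $\sqrt n$.

Fix a number $N$ of iterations, a bound $R>0$ on $\mathrm{dist}(x_0,\mathbf X^*)$, and $0<c\le R/\sqrt N$. Let $G>0$ be a Lipschitz constant of $J$ within distance $\sqrt n\,c+9nd$ of $\mathbf X^*$.

**Corollary 9** *Run (2) for $N$ steps with $c_k=c$ and $a_k=a:=R/(G\sqrt{nN})$. Choose $\hat x$ uniformly from $x_0,\dots,x_{N-1}$. If $0<\delta<1$ and $N>480R^2/(\delta nd^2)$, then with probability at least $1-\delta$,*

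$$J(\hat x)-J^*\le\frac{30\,GR}{\delta}\sqrt{\frac nN}.$$

**Proof:** Summing (4) with $M=\sqrt n$ gives

$$\mathbb E\min\Big\{J(\hat x)-J^*,\frac{nd^2}{16a}\Big\}\le\frac{R^2}{aN}+27nG^2a+2\sqrt n\,Gc\le30\,GR\sqrt{\frac nN}.$$

The condition on $N$ makes $nd^2/(16a)$ larger than the asserted error bound. Markov's inequality completes the proof. □

For fixed $\delta$, this is the order $GR\sqrt{n/N}$ obtained in [10] for Lipschitz objectives. Here $G$ is only a local constant. Outside the stated neighborhood, which need not contain $x_0$, the objective may grow arbitrarily fast.

## 5 Conclusion

Among bounded, symmetric, nondegenerate perturbations in dimension at least two, a constant norm limit stabilizes SPSA with power-law gains on all coercive convex objectives exactly when the perturbation is elliptical. With Bernoulli perturbations, the limit can destroy the convergence of the standard algorithm. Drawing the perturbation from a sphere removes this defect without additional measurements. Unbounded perturbations and time-varying limits are not covered by these results.

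## Appendix A: Results Used from Probability Theory

*Robbins–Siegmund theorem [19].* Let $V_k,A_k,B_k,D_k$ be nonnegative and adapted, with $\mathbb E_kV_{k+1}\le(1+A_k)V_k+B_k-D_k$. If $\sum(A_k+B_k)<\infty$ w.p.1, then $V_k$ has a finite limit and $\sum D_k<\infty$ w.p.1.

*Blackwell's renewal theorem [20, Chapter XI].* Let $S_j$ be the partial sums of i.i.d. nonnegative variables of mean one, whose law is not concentrated on the integer multiples of any number. For each $\Delta>0$, we have $\sum_j\mathbb P(|S_j-b|\le\Delta)\to2\Delta$ as $b\to\infty$.

*Azuma's inequality [21].* Let $b>0$. A sum of $l$ martingale differences, each bounded in absolute value by $B$, is at most $-b$ with probability at most $\exp(-b^2/(2lB^2))$.

## Appendix B: Proof of Lemma 8

The main point is that the walk usually jumps across the zone $|y|<\epsilon$ without landing in it. A walk given for finitely many steps can be continued by any admissible rule, so we assume that it runs forever.

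**Choice of constants.** By Lemma 6(ii), there are neighborhoods $U_1,U_2$ of the two support points and a number $\nu\in(0,1)$ with the following properties.

- $\mathbb P((Y,Z)\in U_i)\ge\nu$, and $|Y|\ge\nu$ on $U_i$.
- Every value of $Y^2$ on $U_1$ differs from every value on $U_2$ by at least $\nu$.
- For every $(\sigma,\eta)\in\mathbf R^2$ there is an $i$ such that $|\sigma Y+\eta Z|\ge\nu\sqrt{\sigma^2+\eta^2}$ throughout $U_i$.

Note that $|\beta|\le1$, and put $\delta:=\beta(s)\nu/8$. Choose $\theta\in(0,\nu]$ with $\mathbb P(0<|Y|<\theta)\le\delta$, and put $\ell:=\theta^2/(4M)$.

Let $S_j:=\sum_{i<j}Y_i^2$. By Lemma 6(ii), Blackwell's theorem applies to these sums. We can therefore choose $0<t\le\ell/(2M^2)$ so small that

$$\mathbb P\big(|y+tS_j|\le t\delta/8\ \text{ for some }j\big)\le\delta/2\qquad\text{for all }y\le-\ell. \tag{14}$$

Choose $T_1$ with $\mathbb P(tS_{T_1}\le2M)\le\delta/2$.

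Finally, put $\epsilon:=\nu^2\eta/3$ and $\tau:=2M^2\eta$, where $\eta>0$ is small enough that

$$T_1\tau+\epsilon\le t\delta/8,\qquad\tau\le t\nu^2/4. \tag{15}$$

These choices imply $8M^2\eta\le t\le1/M$. We will decrease $\eta$ once more at the end.

Call a time $j$ *good* if $y_j\in[\epsilon,2tM^2]$. Call it *bad* if $|y_j|<\epsilon$ and $\sigma_j>1/M$. A *marked* time is one that is good or bad.

The increment of $y_j$ differs from $-\mathrm{sat}(\sigma_jY_j)Y_j$ by at most $\tau$. This has three consequences.

- If $y_j\le-\epsilon$, the increment is within $\tau$ of $tY_j^2$.
- If $y_j<\epsilon$, then $y_{j+1}\le2tM^2$.
- If $\sigma_j>1/M$ and $|Y_j|\ge\theta$, the increment lies in $[-M,-3\ell]$, because $\mathrm{sat}(\sigma_jY_j)Y_j\ge Y_j^2/M\ge4\ell$.

**Transition estimates.** We prove four facts. All probabilities are conditional on $\mathcal F_j$.

*(i) If $y_j\in[-2M,-\ell]$, the next marked time exists and is good with probability at least $1-\delta$.*

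Take $j=0$. By (14) and the choice of $T_1$, with probability at least $1-\delta$ the sequence $y_0+tS_i$ avoids $[-t\delta/8,t\delta/8]$ and becomes positive by time $T_1$. By induction and (15), $y_i$ stays within $T_1\tau$ of this sequence until the sequence first becomes positive. Thus $y_i<-\epsilon$ before that time, and that time is good.

*(ii) If $j$ is good, the next marked time is bad with probability at most $2\delta$.*

If $Y_j=0$, then $j+1$ is good. If $|Y_j|\ge\theta$, then $y_{j+1}\in[-2M,-\ell]$ and (i) applies. The remaining case has probability at most $\delta$.

*(iii) If $j$ is bad, the next marked time exists and is good with probability at least $\nu/2$.*

With probability at least $\nu$ we have $|Y_j|\ge\theta$. Then $y_{j+1}\in[-2M,-\ell]$ and (i) applies.

*(iv) There is $T_2$, independent of $\eta$, such that if $|y_j|<M$, a good time occurs in $[j,j+T_2]$ with probability at least $\nu^{T_2}$.*

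At each time $i$ before a good time is reached, we prescribe one of the events $(Y_i,Z_i)\in U_1$ and $(Y_i,Z_i)\in U_2$, as follows.

- If $y_i>2tM^2$, prescribe $U_1$. Then $y_i$ decreases by at least $3\ell$.
- If $|y_i|<\epsilon$, prescribe a set on which $|\sigma_iY+\eta Z|\ge\nu\eta$. The increment has absolute value at least $\nu(\nu\eta-\epsilon)\ge2\epsilon$. So either $i+1$ is good or $y_{i+1}\in[-2M,-\epsilon]$.
- If $y_i\le-\epsilon$, the possible next positions under $U_1$ and under $U_2$ are at least $t\nu-2\tau>2\epsilon$ apart. Prescribe a set for which all of them avoid $(-\epsilon,\epsilon)$. Then $y_i$ increases by at least $t\nu^2/2$, and either $i+1$ is good or $y_{i+1}\le-\epsilon$.

A good time is thus reached within $T_2:=\lceil M/\ell\rceil+1+\lceil4M/(t\nu^2)\rceil$ steps. Each prescribed event has conditional probability at least $\nu$, which proves (iv).

**Drift along the valley.** Among the times $0\le j<T$, let $N_g$, $N_b$ and $N_0$ be the expected numbers of good times, bad times and times with $|y_j|<M$.

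In the sequence of marked times, any two transitions from bad to good are separated by a transition from good to bad. Facts (ii) and (iii) therefore give $\frac\nu2N_b\le1+2\delta N_g$. Together with (iv), this yields

$$N_b\le\frac2\nu+\frac{\beta(s)}2N_g,\qquad\nu^{T_2}(N_0-T_2)\le(T_2+1)N_g.$$

The conditional mean increment of $z_j$ is at least $\beta(\sigma_j)-\tau$. By Lemma 6(i), $\beta(\sigma_j)$ equals $\beta(s)$ at good times and is nonnegative at all times that are not bad. Hence

$$\mathbb Ez_T-z_0\ge\beta(s)N_g-N_b-\tau T\ge\kappa_1N_0-C_1-\tau T, \tag{16}$$

where $\kappa_1\in(0,1)$ and $C_1$ do not depend on $\eta$, $T$ or the walk.

**Drift across the valley.** The conditional mean increment of $|y_j|$ is always at most $M$. By Lemma 7, it is at most $-t/(8M^2)$ when $|y_j|\ge M$. These bounds also imply $\mathbb E_jy_{j+1}^2\le y_j^2+3M^2$. Thus $\Delta:=\mathbb E|y_T|-|y_0|$ satisfies

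$$\Delta\le-\frac{tT}{8M^2}+2MN_0,\qquad\Delta\le2M\sqrt T.$$

Multiply the first inequality by $\kappa_1/(2M)$ and the second by $4M^2-\kappa_1/(2M)$. Subtracting their sum from (16) eliminates $N_0$ and gives

$$\mathbb EW(y_T,z_T)-W(y_0,z_0)\ge\Big(\frac{\kappa_1t}{16M^3}-\tau\Big)T-8M^3\sqrt T-C_1.$$

Decrease $\eta$ so that the coefficient of $T$ is positive. Then choose $T\ge4/t$ so that the right side is at least one. □

## References

[1] J.C. Spall: Multivariate stochastic approximation using a simultaneous perturbation gradient approximation, *IEEE Transactions on Automatic Control*, 37(3), pp. 332–341, 1992.

[2] I. Baba, S. Azuma, and T. Sugie: Controller design for optimizing fuel consumption of hybrid electric vehicles: A model-free approach based on simultaneous perturbation stochastic approximation, *Transactions of the Society of Instrument and Control Engineers*, 49(9), pp. 887–894, 2013.

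[3] Y. Tanaka, S. Azuma, and T. Sugie: Simultaneous perturbation stochastic approximation with norm-limited update vector, *Asian Journal of Control*, 17(6), 2015.

[4] C.K. Lauand and S. Meyn: Stabilization and acceleration of single-observation gradient-free optimization via state-dependent exploration and zig-zag probing, arXiv:2612.16645, 2026.

[5] H.F. Chen, T.E. Duncan, and B. Pasik-Duncan: A Kiefer–Wolfowitz algorithm with randomized differences, *IEEE Transactions on Automatic Control*, 44(3), pp. 442–453, 1999.

[6] S. Andradóttir: A scaled stochastic approximation algorithm, *Management Science*, 42(4), pp. 475–498, 1996.

[7] N.Z. Shor: *Minimization Methods for Non-Differentiable Functions*, Springer, 1985.

[8] V.V. Mai and M. Johansson: Stability and convergence of stochastic gradient clipping: Beyond Lipschitz continuity and smoothness, arXiv:2102.06489, 2021.

[9] A. Lobanov and A. Gasnikov: Power of generalized smoothness in stochastic convex optimization: First- and zero-order algorithms, arXiv:2501.18198, 2025.

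[10] O. Shamir: An optimal algorithm for bandit and zero-order convex optimization with two-point feedback, *Journal of Machine Learning Research*, 18(52), pp. 1–11, 2017.

[11] S.P. Karimireddy, Q. Rebjock, S.U. Stich, and M. Jaggi: Error feedback fixes SignSGD and other gradient compression schemes, *International Conference on Machine Learning*, 2019.

[12] T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, and R.M. Gower: Muon does not converge on convex Lipschitz functions, arXiv:2605.08980, 2026.

[13] S. Gollapudi, E. Bertino, and S. Oh: Understanding clipping in zeroth-order optimization, arXiv:2611.33062, 2026.

[14] M.L. Eaton: A characterization of spherical distributions, *Journal of Multivariate Analysis*, 20(2), pp. 272–276, 1986.

[15] P. Sadegh and J.C. Spall: Optimal random perturbations for stochastic approximation using a simultaneous perturbation gradient approximation, *IEEE Transactions on Automatic Control*, 43(10), pp. 1480–1484, 1998.

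[16] H.J. Kushner and D.S. Clark: *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, 1978.

[17] A.D. Flaxman, A.T. Kalai, and H.B. McMahan: Online convex optimization in the bandit setting: Gradient descent without a gradient, *ACM–SIAM Symposium on Discrete Algorithms*, pp. 385–394, 2005.

[18] V. Maz'ya: *Sobolev Spaces*, 2nd ed., Springer, 2011.

[19] H. Robbins and D. Siegmund: A convergence theorem for non negative almost supermartingales and some applications, *Optimizing Methods in Statistics*, Academic Press, pp. 233–257, 1971.

[20] W. Feller: *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.

[21] K. Azuma: Weighted sums of certain dependent random variables, *Tôhoku Mathematical Journal*, 19(3), pp. 357–367, 1967.
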